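# How Simple Can the Hypotheses of a Fast Agnostic Learner Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a class of simple hypotheses has to be enlarged before one can find, in almost linear time, a hypothesis that makes no more errors on $m$ examples than the best member of the original class. For rectangles in the plane an L-shape suffices, and it can be found in $O(m\log^2 m)$ steps.

For boxes in $\mathbf R^d$ we answer the question up to constant factors for dynamic programming algorithms, modelled as $(\max,+)$-circuits. With $b$ operations per example, unions of $\Theta((\log m/\log b)^{d-2})$ boxes are necessary and sufficient. The same bound holds for the VC-dimension of an *arbitrary* hypothesis class. Hence in three dimensions no class of bounded VC-dimension that contains the boxes can be optimized by an almost linear algorithm of this kind. The boxes themselves require $\Omega(m^d)$ operations. These lower bounds use no unproven assumption.

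## 1 INTRODUCTION

An agnostic learner receives examples from an unknown distribution on $\mathbf R^d\times\{0,1\}$. With probability $\ge 1-\delta$ it has to produce a hypothesis whose true error exceeds that of the best member of a given class $\mathcal A$ by at most $\varepsilon$. Kearns, Schapire and Sellie [KSS] distinguish this *touchstone class* $\mathcal A$ from the class $\mathcal H\supseteq\mathcal A$ from which the learner may choose its hypothesis. The following two facts explain why one wants $\mathcal H$ to be small. We call $H\cap P$ the *trace* of $H$ on a finite set $P$.

(A) For $O((\mathrm{VC}(\mathcal H)+\log\frac1\delta)/\varepsilon^2)$ examples, with probability $\ge1-\delta$ the error rate of every $H\in\mathcal H$ on the sample is within $\varepsilon$ of its true error [T]. For small $\varepsilon,\delta$ every agnostic learner for $\mathcal A$ needs $\Omega(\mathrm{VC}(\mathcal A)/\varepsilon^2)$ examples (see [DGL], chapter 14).

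(B) A class $\mathcal H$ has at most $(m+1)^{\mathrm{VC}(\mathcal H)}$ traces on $m$ points (Sauer's lemma, see [DGL]).

By (A) it suffices to find some $H\in\mathcal H$ that makes no more errors on the sample than the best member of $\mathcal A$. An algorithm that always does this is said to *match $\mathcal A$ with $\mathcal H$*.

Maass [M] studied the case $\mathcal H=\mathcal A$ for rectangles, unions of two disjoint rectangles, and unions of $k$ intervals. His MIN-trees yield an optimal rectangle in $O(m^2\log m)$ steps (see also [DGM]). He showed that the same time suffices for two disjoint rectangles, so the second rectangle costs nothing. This raises the question whether a second rectangle can even *save* time. More generally, how many rectangles or boxes does one need in order to match the best single one in almost linear time?

All boxes in this paper are axis parallel, and the empty set counts as a box. The dimension $d\ge2$ is fixed, and logarithms are to base 2. We consider the following touchstone classes:

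- the class $\mathcal R_d$ of boxes in $\mathbf R^d$
- the class $I_k^d$ of products of $d$ sets, each a union of at most $k$ intervals
- the class $\mathcal S_d^k\supseteq I_k^d$ of *sliced sets*, which is defined in section 2. On a finite sample it includes every boolean combination of tests "$x_i>c$" with fewer than $k$ thresholds per attribute. One has $\mathcal S_d^1=I_1^d=\mathcal R_d$.

In the plane we match $\mathcal R_2$ with two rectangles that form an L-shape, and $\mathcal S_2^k$ with $2k^2$ rectangles, in time almost linear in $m$. For $d\ge3$ there is a tradeoff. With $mb$ steps we match $\mathcal S_d^k$ with unions of

$$O\Big(k^d\Big(\frac{\log m}{\log b}\Big)^{d-2}\Big)$$

boxes, where $b$ may range from a power of $k\log m$ to a small power of $m$. The VC-dimension of our hypothesis class obeys the same bound.

Our main result is that this bound is optimal, simultaneously in $k$, $m$ and $b$, for all $(\max,+)$-circuits and *all* hypothesis classes $\mathcal H$. These circuits are the usual model for pure dynamic programming ([JS], [J]). They include MIN-trees and our own algorithms. We also show that they need size $\Omega(m^d)$ for $\mathcal H=\mathcal A=\mathcal R_d$, so in this model two rectangles are provably cheaper than one. We claim no lower bound for arbitrary RAM programs.

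For $\mathcal H=\mathcal A=\mathcal R_d$, Barbay et al. [BCNP] have given an $O(m^d)$ algorithm. Backurs, Dikkala and Tzamos [BDT] derived a nearly matching lower bound from a hypothesis about weighted cliques, but that hypothesis has since been refuted [AV]. An optimal union of $k$ possibly overlapping rectangles can be found in $O(m^{2k})$ steps [FHPS], and this problem is W[1]-hard in $k$ [HP]. Matheny and Phillips [MP] compute in $O(m+\varepsilon^{-2}\log\log\frac1\varepsilon)$ steps a rectangle that makes up to $\varepsilon m$ additional errors. Our algorithms make no additional errors.

The idea that a larger hypothesis class can make learning easier goes back to Pitt and Valiant [PV]. For boxes the closest earlier work concerns dyadic decision trees and hierarchical histograms ([D], [MPS], [BSRM], [DLS]). That approach applies to arbitrary partitions into boxes, and cuts a box into $O(\log^d m)$ dyadic pieces. Trees of large degree are a familiar means of trading pieces against time ([BM], [MPS]). We use them for $d-2$ of the attributes and lose only a factor 2 for the remaining two.

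Our lower bounds use the parse trees of Jerrum and Snir [JS]. The idea of looking at many points near the corner of a random box is taken from Chazelle's lower bound for range searching [C]. Jukna and Seiwert [JuS] have proved lower bounds for circuits that approximate the optimal *value*. In our setting the circuit may instead enlarge the set of feasible solutions in any way, and we have to show that a small circuit must enlarge it a lot.

Section 2 contains the algorithms and section 3 the lower bounds. In section 4 we combine them and draw the consequences for agnostic PAC-learning.

## 2 FAST AGNOSTIC LEARNING WITH L-SHAPES AND UNIONS OF BOXES

Let $S\subseteq\mathbf R^d\times\{0,1\}$ be a finite multi-set, and let $P$ be the set of the $m\ge2$ different points that occur in it. The *weight* $w(z)$ of $z\in P$ is the number of occurrences of $\langle z,1\rangle$ minus the number of occurrences of $\langle z,0\rangle$. We put $w(H):=\sum_{z\in H\cap P}w(z)$. The error of $H$ for $S$ is the number of positive examples minus $w(H)$. Thus we have to maximize weight.

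An *L-shape* is a union of two rectangles $[x',\lambda]\times[y',t]$ and $[\lambda,x]\times[y,t]$, either of which may be replaced by the empty set. It differs from a rectangle by at most one step in its bottom edge.

**Theorem 1:** *For $d=2$ one can find in $O(m\log^2m)$ steps on a RAM an L-shape whose error for $S$ is at most that of every rectangle.*

**Proof:** Suppose that the points have $s$ different first coordinates. Draw a vertical line $x=\lambda$ that avoids the points and has $\lfloor s/2\rfloor$ of these coordinates on its left. If $s=1$, draw it immediately to the left of the points. If $s>1$, treat both sides recursively. The recursion has depth $O(\log m)$, and subproblems of the same depth are disjoint.

Every nonempty trace of a rectangle is, in the smallest subproblem that contains it, the trace of a rectangle which meets the line of that subproblem. Hence it suffices to match the rectangles that meet this line, in $O(n\log m)$ steps for a subproblem with $n$ points. Our L-shapes will contain no points from outside the subproblem.

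Let $y_1<\dots<y_r$ be the second coordinates in the subproblem. For each first coordinate $x>\lambda$ let $K_j(x)$ be the maximum of $0$ and the weights of the rectangles $[\lambda,x]\times[y_i,y_j]$ with $i\le j$. With $K_0(x):=0$, Kadane's recurrence for maximal subarrays gives

$$K_j(x)=\max\big(0,\;K_{j-1}(x)+w([\lambda,x]\times\{y_j\})\big).$$

Put $M_j:=\max_xK_j(x)$, and define $M_j'$ in the same way for the left side (as $0$ if that side is empty). Then $M_j+M_j'$ is the weight of an L-shape. It is at least the weight of every rectangle that meets the line and has its upper edge at $y_j$.

One obtains $K_j$ from $K_{j-1}$ as follows. For each point $(x',y_j)$ with $x'>\lambda$ one adds its weight to all entries with $x\ge x'$. Then one replaces every entry by its maximum with $0$. Each of these $O(n)$ updates applies a map

$$z\mapsto\max(z+\alpha,\beta),\qquad \beta\in\mathbf R\cup\{-\infty\},$$

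to a suffix of the array. The map $(\alpha,\beta)$ followed by $(\alpha',\beta')$ is the map $(\alpha+\alpha',\max(\beta+\alpha',\beta'))$. These maps are nondecreasing, so they commute with maxima.

We can therefore use a balanced binary tree over the array with the standard lazy updates. A node stores a map that has yet to be passed on to its children. It also stores the maximum of the entries below it, disregarding the maps that are pending at its proper ancestors. For an update one walks down to the first leaf of the suffix and passes on the pending maps along the way. One applies the new map at the $O(\log m)$ subtrees that make up the suffix, and recomputes the maxima along the path. The root then supplies all $M_j$ in $O(n\log m)$ steps.

For the best $j$ one repeats the computation up to stage $j$ and passes all maps down to the leaves. This yields the best $x$, and a linear scan yields the bottom edge. The left side is handled in the same way. ∎

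We now define sliced sets. Let $\mathcal S(k_1)$ be the class of unions of at most $k_1$ disjoint closed intervals. Let $\mathcal S(k_1,\dots,k_d)$ be the class of unions of at most $k_d$ sets $A_j\times J_j$, where the $J_j$ are disjoint closed intervals and $A_j\in\mathcal S(k_1,\dots,k_{d-1})$. We set $\mathcal S_d^k:=\mathcal S(k,\dots,k)$.

**Remark:** Each member of $\mathcal S(k_1,\dots,k_d)$ is a union of at most $t:=k_1\cdots k_d$ disjoint boxes, and this class has VC-dimension $O(t)$. To see the latter, sort $n$ given points by their last coordinate. The intervals $J_j$ select at most $t$ disjoint segments of this list, which can be done in at most $\binom{n+2t}{2t}$ ways. Sort each selected segment by the preceding coordinate, concatenate the segments, and continue. This shows that there are at most $\binom{n+2t}{2t}^d\le(e(1+\frac n{2t}))^{2td}$ traces. That is less than $2^n$ once $n/t$ exceeds a constant depending on $d$.

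**Theorem 2:** *Let $k_1,\dots,k_d\le k$, let $B\ge2$ be an integer, and put $h:=\lceil\log_Bm\rceil$. One can find in $O(k^2(hB^2)^{d-2}\,m\log^2m)$ steps on a RAM a hypothesis from*

$$\mathcal S(k_1,\,2k_2,\,2hk_3,\dots,2hk_d)$$

*whose error for $S$ is at most that of every member of $\mathcal S(k_1,\dots,k_d)$.*

**Proof:** We show by induction on $d$ that $O(k^2(hB^2)^{d-2}n\log^2m)$ steps suffice for any $n\le m$ weighted points. Replace the last coordinates by their ranks. For an interval $J$ of ranks, let $P_J$ be the projection to $\mathbf R^{d-1}$ of the points whose last coordinate lies in $J$. The weights of coinciding points are added.

We will specify a family $\mathcal F$ of intervals such that every interval is a disjoint union of at most $a$ members of $\mathcal F$. For each $J\in\mathcal F$ we will compute the weight $f(J)$ of a hypothesis that matches $\mathcal S(k_1,\dots,k_{d-1})$ on $P_J$.

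We then choose at most $ak_d$ disjoint members of $\mathcal F$ with maximal total value. This takes $O(ak(n+|\mathcal F|))$ steps by the recurrence

$$F(i,q)=\max\Big(F(i-1,q),\ \max_{[i',i]\in\mathcal F}\big(F(i'-1,q-1)+f([i',i])\big)\Big)$$

with $F(0,q)=F(i,0)=0$. The resulting hypothesis is at least as heavy as any $\bigcup_jA_j\times J_j$ from the touchstone class. Indeed, each $J_j$ splits into at most $a$ members $J$ of $\mathcal F$, and $f(J)\ge w(A_j\times J)$ for each of them.

**The case $d=2$:** Build a balanced binary tree over the ranks. Let $\mathcal F$ consist of all prefixes and suffixes of the intervals that belong to its nodes. Then $|\mathcal F|=O(n\log m)$. One may take $a=2$, by splitting an interval at the lowest common ancestor of its endpoints.

To compute $f$ on the prefixes of one node, we insert its points in the order of their second coordinates into a balanced tree over the first coordinates. This is a dynamic version of the tree for $k$ intervals from [M]. Each leaf carries the total weight inserted there so far. For each $j\le k_1$, a node stores the largest weight of a set of leaves below it that consists of exactly $j$ maximal runs. It does so separately for the four cases according to whether its first and its last leaf belong to the set.

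These data can be computed from those of the children in $O(k^2)$ steps. Hence an insertion takes $O(k^2\log m)$ steps, and $f(J)$ can be read off at the root. Suffixes are treated symmetrically. Altogether there are $O(n\log m)$ insertions. At the end one recomputes the optimal intervals for the chosen members of $\mathcal F$.

**The case $d>2$:** Build a tree of degree at most $B$ and height $h$ over the ranks. Let $\mathcal F$ consist of the intervals that belong to runs of consecutive siblings. Every interval splits into at most two such runs per level, so one may take $a=2h$. Each point lies in at most $hB^2$ members of $\mathcal F$. Hence the sets $P_J$ have total size at most $hB^2n$, and the induction hypothesis gives the claimed time bound. ∎

## 3 LOWER BOUNDS FOR DYNAMIC PROGRAMMING

A *circuit* $C$ over a finite set $P\subseteq\mathbf R^d$ is a directed acyclic graph with one output node, which can be reached from every node. Each input node is labeled by a set $A\subseteq P$ and has the value $w(A)$. Every other node computes the maximum or the sum of two predecessors. The *size* of $C$ is its number of nodes. The circuit may depend on the positions of the points in an arbitrary way.

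We say that $C$ *matches $\mathcal A$ with $\mathcal H$* if its output $C(w)$ satisfies

$$\max_{A\in\mathcal A}w(A)\ \le\ C(w)\ \le\ \max_{H\in\mathcal H}w(H)\qquad\text{for all }w\in\{-1,1\}^P.$$

The algorithms of section 2 compute the weight of their hypothesis by a sequence of maxima and sums that depends only on $P$. Entries $-\infty$ occur at places that do not depend on $w$, and can be eliminated. Hence these algorithms give circuits whose size is of the order of their running time. The same holds for the MIN-tree algorithm of [M], if one records the weights of the rectangles instead of their errors.

Each node $\gamma$ *produces* a set $V(\gamma)$ of vectors in $\mathbf Z^P$. An input produces the characteristic vector of its label. A max-node with predecessors $\gamma_1,\gamma_2$ produces $V(\gamma_1)\cup V(\gamma_2)$, and a sum-node produces

$$V(\gamma_1)+V(\gamma_2):=\{v_1+v_2:v_i\in V(\gamma_i)\}.$$

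The value of $\gamma$ is $\max_{v\in V(\gamma)}v\cdot w$. We write $V$ for the set produced at the output, and we identify subsets of $P$ with their characteristic vectors.

A *parse tree* is obtained by unfolding the circuit from the output, keeping both predecessors of each sum-node and one predecessor of each max-node. The members of $V$ are exactly the sums of the leaf labels of parse trees.

**Lemma 1:** *If $C$ matches $\mathcal A$ with $\mathcal H$, then every member of $V$ is a trace of $\mathcal H$, and every trace of $\mathcal A$ belongs to $V$.*

**Proof:** For $A\subseteq P$ let $w_A$ be $1$ on $A$ and $-1$ elsewhere. Then $A$ is the only subset of $P$ with $w_A$-weight $\ge|A|$.

For $v\in V$ put $A:=\{z:v(z)\ge1\}$. We have $C(w_A)\ge v\cdot w_A=\sum_z|v(z)|\ge|A|$. The upper bound on $C(w_A)$ forces $v=A$, and forces $A$ to be a trace of $\mathcal H$. If $A$ is a trace of $\mathcal A$, then $C(w_A)\ge|A|$, and therefore $A\in V$. ∎

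We use only the conclusion of Lemma 1. It is preserved if one erases some points from $P$ and from all input labels. Hence it suffices in the following to construct sets of *at most* $m$ points.

**Theorem 3:** *For every $m$ there is a set of $m$ points in $\mathbf R^d$ over which every circuit that matches $\mathcal R_d$ with $\mathcal R_d$ has size $\Omega(m^d)$.*

**Proof:** We may assume that $m$ is large. Let $N=2^n$ be the largest power of 2 with $1+2d^2N\le m$. Let $\Gamma\subseteq\{1,\dots,N\}^2$ be the van der Corput set. It consists of the points $(a+1,\bar a+1)$ with $0\le a<N$, where $\bar a$ arises by reversing the $n$ binary digits of $a$.

Every product of two dyadic intervals with area $\ge N$ meets $\Gamma$, because the two intervals prescribe disjoint sets of digits of $a$. An interval of $r$ integers contains a dyadic interval of length $\ge r/4$. Hence $\Gamma$ meets every product of two subintervals of $\{1,\dots,N\}$ whose lengths satisfy $rr'\ge16N$.

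Let $E:=\{\pm e_1,\dots,\pm e_d\}$ be the set of coordinate directions. The set $P$ consists of

- the origin,
- the points $se$ with $e\in E$ and $s\in\{1,\dots,N\}$,
- one copy $\{se+s'e':(s,s')\in\Gamma\}$ of $\Gamma$ for each pair $\{e,e'\}$ of orthogonal directions.

Thus $|P|=1+2d^2N$.

We first modify the circuit. If exactly one predecessor of a max-node produces some set that contains the origin, we replace the max-node by that predecessor. By induction, each node now produces just those of its former sets that contain the origin, or all its former sets if none does. So $V$ now consists of the traces of the boxes

$$\{z:\ z\cdot e\le u_e\text{ for all }e\in E\},\qquad u\in\{0,\dots,N\}^E.$$

The parameter $u_e$ of such a trace $v$ is the linear function $u_e(v):=\sum_{s=1}^Nv(se)$. We call $e$ *free* in a set of vectors if $u_e$ is not constant on it.

Suppose that $X_1,X_2,X_3$ are nonempty sets of vectors with $X_1+X_2+X_3\subseteq V$. We prove three claims.

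(1) *Each direction is free in at most one $X_i$.*

Otherwise, say, $u_e(x)<u_e(x')$ and $u_e(y)<u_e(y')$ with $x,x'\in X_1$ and $y,y'\in X_2$. Fix $z\in X_3$ and put $a:=u_e(x+y+z)$. The point $(a+1)e$ belongs to $x'+y+z$ and to $x+y'+z$, but not to $x+y+z$. Then $x'+y'+z$ has the entry 2 at this point, which is impossible.

(2) *If $e,e'$ are orthogonal and are not both free in the same $X_i$, then $(u_e,u_{e'})$ takes at most $18N$ values on $X_1+X_2+X_3$.*

Let $a,a+r$ be the extreme values of $u_e$, and $a',a'+r'$ those of $u_{e'}$. If $rr'<16N$, then $(r+1)(r'+1)\le18N$.

Otherwise both directions are free. By (1) we may assume that $u_e$ depends only on the first summand and $u_{e'}$ only on the second. Let $x,x'\in X_1$ and $y,y'\in X_2$ attain the extreme values, and fix $z\in X_3$. There is a point $se+s'e'\in P$ with $a<s\le a+r$ and $a'<s'\le a'+r'$. It belongs to exactly one of the four sets in the identity

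$$(x+y+z)+(x'+y'+z)=(x'+y+z)+(x+y'+z),$$

a contradiction.

(3) *If at most $d$ directions are free in each $X_i$, then $|X_1+X_2+X_3|\le(18N)^d$.*

Partition $E$ into classes: one for the free directions of each $X_i$, and singletons for the remaining directions. List $E$ class by class, and pair position $j$ with position $j+d$. Then each pair joins two different classes.

If some pair is $\{e,-e\}$, take another pair $\{f,f'\}$ and replace the two by $\{e,f\},\{-e,f'\}$. If one of the new pairs lies within a class, use $\{e,f'\},\{-e,f\}$ instead, which then both join different classes. In either case the new pairs are orthogonal. Repeating this, we obtain $d$ pairs to which (2) applies. This proves (3), since a member of $V$ is determined by its parameters $u_e$.

For a node $\gamma$ let $X(\gamma):=\{x\in\mathbf Z^P:x+V(\gamma)\subseteq V\}$. Consider a parse tree of some $v\in V$. All $2d$ directions are free in the set produced at its root, and none is free at a leaf. Hence the tree contains a node $\gamma$ with more than $d$ free directions, whose children have at most $d$ each.

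The subtree at $\gamma$ can be replaced by any other parse tree of $\gamma$. Therefore the labels of the leaves outside this subtree add up to a member of $X(\gamma)$. By (1), fewer than $d$ directions are free in $X(\gamma)$. If $\gamma$ is a sum-node, then $v\in X(\gamma)+V(\gamma_1)+V(\gamma_2)$. If it is a max-node with child $\gamma_1$, then $v\in X(\gamma)+V(\gamma_1)+\{0\}$.

Claim (3) applies to both sums, and each node of the circuit gives rise to at most two of them. Since $|V|=(N+1)^{2d}$, the size is at least $N^{2d}/(2(18N)^d)=\Omega(m^d)$. ∎

The preceding proof relies on the fact that only boxes are produced. For an arbitrary class $\mathcal H$ we know nothing about the shape of the other sets in $V$, and can only count them. For $R\subseteq P$ let

$$V_R(\gamma):=\{v\in V(\gamma):v\subseteq R\}.$$

The next lemma says that if $V$ is small, then many pairs of points of a produced set occur together frequently at a single node. It will be essential that the same pairs and nodes work for every $R$.

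**Lemma 2:** *Assume that all members of $V$ are sets. Let $A\in V$, and let $p_1,\dots,p_T\in A$ be points, not necessarily different. Then there are $\lfloor T/2\rfloor$ disjoint pairs $\pi=\{s,s'\}$ of indices, and nodes $\gamma_\pi$, such that the following holds for every $R\supseteq A$. Each family $V_R(\gamma_\pi)$ is nonempty. If $f_R(\pi)$ is the fraction of its members that contain both $p_s$ and $p_{s'}$, then*

$$\prod_\pi f_R(\pi)\ \ge\ \frac1{|V|}.$$

**Proof:** At a sum-node $\gamma$, every member of $V(\gamma_1)$ is disjoint from every member of $V(\gamma_2)$, since otherwise an entry $\ge2$ would reach the output. Hence taking unions is a bijection from $V_R(\gamma_1)\times V_R(\gamma_2)$ onto $V_R(\gamma)$.

Fix a parse tree of $A$. For each $s$ place a token at a leaf whose label contains $p_s$. Process the tree from the leaves to the root. At each node, pair off the tokens that are present and send the remaining token, if there is one, to the parent. This yields $\lfloor T/2\rfloor$ pairs, and each edge is used by at most one token. Let $\gamma_\pi$ be the node where $\pi$ is formed. It is a leaf or a sum-node.

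Now let $R\supseteq A$. Then $V_R(\gamma)\neq\emptyset$ for all nodes $\gamma$ of the tree. Give the edge from a max-node $\gamma$ to its child $\gamma'$ the factor $|V_R(\gamma')|/|V_R(\gamma)|\le1$, and give all other edges the factor 1. By induction, the product of all factors below a node $\gamma$ is $1/|V_R(\gamma)|$. So the product over the whole tree is at least $1/|V|$.

Follow token $s$ upwards, and consider the fraction of the members of $V_R(\gamma)$ that contain $p_s$. It is 1 at the leaf. At a max-node it is at least the previous fraction times the factor of the edge. At a sum-node it is unchanged, by the bijection. If two tokens meet at a sum-node, the bijection also shows that $f_R(\pi)$ is the product of their two fractions. If they are paired at a leaf, then $f_R(\pi)=1$.

Thus $f_R(\pi)$ is at least the product of the factors on the edges used by its two tokens. Different pairs use different edges, and the claim follows. ∎

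**Theorem 4:** *For every $d\ge2$ there is a constant $c>0$ with the following property. Let $m$ be sufficiently large, and let $k\ge1$ and $b$ be integers with $(k\log m)^{2d}\le b\le m^c$. Then there is a set $P$ of $m$ points in $\mathbf R^d$ such that, whenever a circuit over $P$ of size at most $mb$ matches $I_k^d$ with a class $\mathcal H$,*

$$\mathrm{VC}(\mathcal H)=\Omega\Big(k^d\Big(\frac{\log m}{\log b}\Big)^{d-2}\Big).$$

*If the members of $\mathcal H$ are unions of at most $t$ boxes, then the same lower bound holds for $t$.*

**Proof:** We will choose a random member of $I_k^d$, together with $T$ points that lie close to its corners on different scales. We show that no node of a small circuit can locate the corners precisely enough to use two of these points frequently. Lemma 2 then forces $V$ to be large.

**The point set:** Put $c:=1/((d+1)(2d+8))$ and

$$g:=\Big\lfloor\frac{\log_bm}{2d+8}\Big\rfloor,\qquad\beta:=\big\lfloor(m/b)^{1/g}\big\rfloor,\qquad N:=\beta^g.$$

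Then $g\ge d+1$. From $m/b\ge b^{(2d+7)g}$ we get $\beta\ge b^{2d+7}\ge g$, and therefore

$$N\le m/b<(\beta+1)^g\le3N.$$

On each axis we use the $k$ segments $\Sigma_j:=\{jN,\dots,(j+1)N-1\}$, $0\le j<k$. A *type* is a pair $\tau=(\mathbf j,\boldsymbol\ell)$, where $\mathbf j\in\{0,\dots,k-1\}^d$ and $\boldsymbol\ell$ is a vector of $d$ positive integers with sum $g$. The number of types is $T=k^d\binom{g-1}{d-1}$. It satisfies

$$T\ge2,\qquad T\ge k^d(g/d)^{d-1},\qquad T\log m\le b.$$

A point $z$ has type $(\mathbf j,\boldsymbol\ell)$ if for each $i$ the coordinate $z_i$ lies in $\Sigma_{j_i}$ and is divisible by $\beta^{g-\ell_i}$. There are $N$ points of each type. Let $P$ be the set of all of them, so that $|P|\le TN\le m$.

We will show that

$$|V|\ \ge\ b^{T/(24d)}.\tag{$*$}$$

For this purpose we may assume that $|V|\le m^T$. Note also that $|V(\gamma)|\le|V|$ for every node $\gamma$.

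**The random choices:** For $1\le i\le d$ and $0\le j<k$ choose $u_{ij}\in\Sigma_j$ uniformly and independently. By Lemma 1 the set

$$A:=P\cap\prod_{i=1}^d\ \bigcup_{j<k}\,[jN,u_{ij}]$$

belongs to $V$. For each type $\tau=(\mathbf j,\boldsymbol\ell)$ let $p_\tau$ be the point whose $i$-th coordinate is $u_{ij_i}$, rounded down to a multiple of $\beta^{g-\ell_i}$. Then $p_\tau\in A$. We apply Lemma 2 to these $T$ points. The resulting pairs and nodes depend only on $u$.

Independently of $u$, choose a uniformly random coloring $\chi:\{0,\dots,k-1\}\to\{0,1\}$. For each axis $i$ and each color $a$ put

$$R_{i,a}:=\{z\in P:\ z_i\le u_{ij}\text{ if }z_i\text{ lies in a segment }\Sigma_j\text{ with }\chi(j)=a\}.$$

Each of these $2d$ sets contains $A$.

We call two different types $(\mathbf j,\boldsymbol\ell)$ and $(\mathbf j',\boldsymbol\ell')$ *separated* if $\mathbf j=\mathbf j'$, or if $\chi(j_i)\ne\chi(j_i')$ for some $i$. Any two different types are separated with probability $\ge\frac12$. A random variable in $[0,1]$ with mean $\ge\frac12$ is $\ge\frac14$ with probability $\ge\frac13$. Hence:

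(1) *With probability $\ge\frac13$, at least $\frac14\lfloor T/2\rfloor\ge T/12$ of the pairs from Lemma 2 are separated.*

**Sensitive nodes:** Fix $\chi$. Let $1\le\ell\le g$ and $R=R_{i,\chi(j)}$. We call a node $\gamma$ *$(i,j,\ell)$-sensitive* if $V_R(\gamma)$ is nonempty and loses at least a fraction $1/b$ of its members when $u_{ij}$ is lowered by $\beta^{g-\ell}$ in the definition of $R$.

(2) *For fixed $\gamma,i,j,\ell$ this event depends only on the variables $u_{ij'}$ with $\chi(j')=\chi(j)$, and its probability is at most $b^2\beta^{-\ell}$.*

The first statement is clear from the definition of $R$. For the second, fix all variables except $u_{ij}$. Let $n(\theta)$ be the value of $|V_R(\gamma)|$ when the integer $\theta$ is used in place of $u_{ij}$. This function is nondecreasing and bounded by $|V|$. Put $r:=\beta^{g-\ell}$. If $\gamma$ is sensitive for $u_{ij}=\theta$, then

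$$n(\theta)\ge1\qquad\text{and}\qquad n(\theta-r)\le(1-1/b)\,n(\theta)\le e^{-1/b}\,n(\theta).$$

Let $\theta_1<\dots<\theta_q$ be such values in one residue class modulo $r$. Then $n(\theta_{s+1})\ge e^{1/b}n(\theta_s)$ for all $s$, and hence

$$q\le1+b\ln|V|\le1+bT\ln m\le b^2.$$

Thus at most $b^2r$ of the $N$ possible values of $u_{ij}$ make $\gamma$ sensitive. This proves (2).

We say that $\gamma$ *sees* the type $(\mathbf j,\boldsymbol\ell)$ if it is $(i,j_i,\ell_i)$-sensitive for all $i$.

(3) *With probability $\ge\frac34$, no node sees two separated types.*

Fix a node and two separated types $(\mathbf j,\boldsymbol\ell)$, $(\mathbf j',\boldsymbol\ell')$, and suppose that the node sees both.

If $\mathbf j=\mathbf j'$, then the node is $(i,j_i,\max(\ell_i,\ell_i'))$-sensitive for all $i$. These $d$ events are independent by (2). Since $\boldsymbol\ell\ne\boldsymbol\ell'$, we have $\sum_i\max(\ell_i,\ell_i')\ge g+1$.

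Otherwise $\chi(j_{i_0})\ne\chi(j'_{i_0})$ for some $i_0$. The node is $(i,j_i,\ell_i)$-sensitive for all $i$, and it is also $(i_0,j'_{i_0},\ell'_{i_0})$-sensitive. By (2) these $d+1$ events depend on disjoint sets of variables, and $\sum_i\ell_i+\ell'_{i_0}\ge g+1$.

In both cases the probability is at most $b^{2d+2}/(N\beta)$. Summing over all nodes and pairs of types gives at most

$$mb\cdot T^2\cdot\frac{b^{2d+2}}{N\beta}\ \le\ \frac{3b^{2d+6}}{\beta}\ \le\ \frac3b\ \le\ \frac14.$$

This holds for every $\chi$, which proves (3).

**The count:** Since $\frac13+\frac34>1$, we can fix $u$ and $\chi$ so that the events in (1) and (3) both occur. Consider a separated pair $\pi$. The node $\gamma_\pi$ fails to see one of its two types, say $\tau=(\mathbf j,\boldsymbol\ell)$. Hence $\gamma_\pi$ is not $(i,j_i,\ell_i)$-sensitive for some $i$.

Let $R:=R_{i,\chi(j_i)}$. The family $V_R(\gamma_\pi)$ is nonempty by Lemma 2. Lowering $u_{ij_i}$ by $\beta^{g-\ell_i}$ removes $p_\tau$ from $R$. It therefore removes all members of this family that contain $p_\tau$. Consequently $f_R(\pi)<1/b$.

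By Lemma 2, each of the $2d$ sets $R_{i,a}$ can satisfy $f_R(\pi)<1/b$ for at most $\log_b|V|$ pairs. Hence $T/12\le2d\log_b|V|$, which is $(*)$.

Since $g=\Theta(\log_bm)$, inequality $(*)$ gives

$$\frac{\log|V|}{\log m}=\Omega\big(k^d(\log_bm)^{d-2}\big).$$

By Lemma 1 and fact (B) we have $|V|\le(m+1)^{\mathrm{VC}(\mathcal H)}$. For unions of at most $t$ boxes we have $|V|\le(m+1)^{2dt}$. Both claims follow. ∎

## 4 EXTENSIONS AND APPLICATIONS

Theorems 2 and 4 together answer the question from the introduction for dynamic programming.

**Theorem 5:** *Let $m,k,b$ be as in Theorem 4, and let $\mathcal A$ be any class with $I_k^d\subseteq\mathcal A\subseteq\mathcal S_d^k$. Consider the classes $\mathcal H$ such that, over every set of $m$ points, some circuit of size at most $mb$ matches $\mathcal A$ with $\mathcal H$. The least VC-dimension of such a class is*

$$\Theta\Big(k^d\Big(\frac{\log m}{\log b}\Big)^{d-2}\Big).$$

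*The least $t$ for which the unions of at most $t$ boxes form such a class has the same order.*

**Proof:** The lower bounds are given by Theorem 4. For the upper bounds apply Theorem 2 with $B:=\lfloor b^{1/(4d)}\rfloor$. Then $h=O(\log m/\log b)$. Since $k^2\log^dm\le b^{1/2}$, the size of the circuit is

$$O\big(k^2\log^dm\cdot B^{2d-4}\,m\big)=O\big(m\,b^{1-1/d}\big),$$

which is at most $mb$ for large $m$. The hypotheses consist of at most $2k^d(2h)^{d-2}$ boxes. The Remark in section 2 bounds the VC-dimension. ∎

In particular, circuits of size $m(\log m)^{O(1)}$ can match $\mathcal R_d$ with VC-dimension $\Theta((\log m/\log\log m)^{d-2})$, and with no less. For $d\ge3$ and any class $\mathcal H\supseteq\mathcal R_d$ of finite VC-dimension $D$, circuits that minimize the error over $\mathcal H$ need size $m^{1+\Omega(D^{-1/(d-2)})}$.

**Remark:** Dynamic programs often use differences of prefix sums. Theorems 3 and 4 remain true if the inputs of a circuit may be arbitrary linear forms in $w$ with integer coefficients. Lemma 1 holds with the same proof, so each coordinate varies by at most 1 on each $V(\gamma)$. Let $\mu_\gamma$ be the coordinatewise minimum of $V(\gamma)$, and subtract $\mu_\gamma\cdot w$ from the value of $\gamma$. The inputs become $0$, and sum-nodes remain sum-nodes. At a max-node one first adds $(\mu_{\gamma_i}-\mu_\gamma)\cdot w$ to the value of the predecessor $\gamma_i$, and this is the weight of a set. The output is unchanged because $\emptyset\in V$. One obtains a circuit in the former sense that is at most five times as large.

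We finally return to the PAC-model and to computations on a RAM.

**Theorem 6:** *For every fixed $\eta>0$ there is an agnostic PAC-learner for the touchstone class $\mathcal S_d^k$ that uses $m=O((k^d+\log\frac1\delta)/\varepsilon^2)$ examples and $O(k^2m^{1+\eta})$ steps, and outputs a union of $O(k^d)$ disjoint boxes. For $d=2$, $O(k^2m\log^2m)$ steps and $2k^2$ rectangles suffice.*

**Proof:** Apply Theorem 2 with $B:=\lceil m^{\eta/(2d)}\rceil$, so that $h\le\lceil2d/\eta\rceil$. The output belongs to a fixed class of sliced sets that contains $\mathcal S_d^k$ and has VC-dimension $O(k^d)$. Apply fact (A) to this class with accuracy $\varepsilon/2$. ∎

The class $\mathcal S_d^k$ shatters the grid $\{1,\dots,k\}^d$. Hence by (A) this sample size is optimal up to a constant factor for fixed $\delta$.

Theorem 2 also applies to unions of rectangles. Two disjoint rectangles are separated by a horizontal or vertical line, so their union lies in $\mathcal S(1,2)$, possibly after the attributes are exchanged. The best such union can therefore be matched with four rectangles in $O(m\log^2m)$ steps. A union of $k$ arbitrary rectangles uses at most $2k$ thresholds per attribute. The best such union can therefore be matched with $O(k^2)$ disjoint rectangles in $O(k^2m\log^2m)$ steps.

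## 5 CONCLUSION

For dynamic programming there is a sharp difference between rules in two attributes and rules in three. In two attributes, the best rule with a bounded number of threshold tests can be matched in almost linear time by a bounded number of rectangles. For a single rectangle, one additional step in its boundary lowers the cost from $\Omega(m^2)$ to $O(m\log^2m)$. In three attributes, already a single box forces every circuit of size $m(\log m)^{O(1)}$ to use a class of VC-dimension $\Omega(\log m/\log\log m)$, however its hypotheses are represented.

Two questions remain open. We do not know whether an algorithm outside the circuit model can match the boxes in $\mathbf R^3$ with a bounded number of boxes in almost linear time on every input. We also do not know whether $k$ *disjoint* rectangles in the plane can be matched with $O(k)$ rectangles in $m\,(k\log m)^{O(1)}$ steps.

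## References

[AV] J. Alman, V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026

[BCNP] J. Barbay, T. M. Chan, G. Navarro, P. Pérez-Lantero, *Maximum-weight planar boxes in $O(n^2)$ time (and better)*, Inf. Process. Lett., vol. 114, 2014

[BDT] A. Backurs, N. Dikkala, C. Tzamos, *Tight hardness results for maximum weight rectangles*, Proc. of ICALP, 2016

[BM] J. L. Bentley, H. A. Maurer, *Efficient worst-case data structures for range searching*, Acta Informatica, vol. 13, 1980

[BSRM] G. Blanchard, C. Schäfer, Y. Rozenholc, K.-R. Müller, *Optimal dyadic decision trees*, Machine Learning, vol. 66, 2007

[C] B. Chazelle, *Lower bounds for orthogonal range searching: II. The arithmetic model*, J. ACM, vol. 37, 1990

[D] D. L. Donoho, *CART and best-ortho-basis: a connection*, Ann. Statist., vol. 25, 1997

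[DGL] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996

[DGM] D. P. Dobkin, D. Gunopulos, W. Maass, *Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning*, J. Comput. Syst. Sci., vol. 52, 1996

[DLS] I. Diakonikolas, J. Li, L. Schmidt, *Fast and sample near-optimal algorithms for learning multidimensional histograms*, Proc. of COLT, 2018

[FHPS] J. Fernández Goycoolea, L. H. Herrera, P. Pérez-Lantero, C. Seara, *Maximum-weight two boxes symmetric difference problem*, arXiv:2605.22690, 2026

[HP] L. H. Herrera, P. Pérez-Lantero, *Parameterized hardness of maximum-weight symmetric difference and union of $k$ boxes*, arXiv:2612.32875, 2026

[J] S. Jukna, *Lower bounds for tropical circuits and dynamic programs*, Theory Comput. Syst., vol. 57, 2015

[JS] M. Jerrum, M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM, vol. 29, 1982

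[JuS] S. Jukna, H. Seiwert, *Approximation limitations of pure dynamic programming*, SIAM J. Comput., vol. 49, 2020

[KSS] M. J. Kearns, R. E. Schapire, L. M. Sellie, *Toward efficient agnostic learning*, Machine Learning, vol. 17, 1994

[M] W. Maass, *Efficient agnostic PAC-learning with simple hypotheses*, Proc. of COLT, 1994

[MP] M. Matheny, J. M. Phillips, *Computing approximate statistical discrepancy*, Proc. of ISAAC, 2018

[MPS] S. Muthukrishnan, V. Poosala, T. Suel, *On rectangular partitionings in two dimensions: algorithms, complexity, and applications*, Proc. of ICDT, 1999

[PV] L. Pitt, L. G. Valiant, *Computational limitations on learning from examples*, J. ACM, vol. 35, 1988

[T] M. Talagrand, *Sharper bounds for Gaussian and empirical processes*, Ann. Probab., vol. 22, 1994
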